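# Minimal Communication for Coordinated Output Regulation with Individual Offsets under Switching Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** In coordinated output regulation, every agent follows a group reference shifted by its own offset. The protocol of Meng, Yang, Dimarogonas and Johansson supplements the relative output measurements with an exchanged signal of the same dimension, and the offsets keep this signal from dying out. This paper determines how much of the exchange a linear time-invariant protocol must keep forever. Suppose that the graphs include the leader-centered star and let every link vary independently. Under stabilizability and detectability assumptions, the least number of persistent channels is then the minimum of an explicit problem over pairs of subspaces. It is attained for any dwell time, provided that the network is connected for a large enough share of the time. Minimum-phase agents need no other channel. For additive offsets that the agents can detect locally, the minimum has a closed form. In general it includes linear index coding, and deciding whether three channels suffice is NP-hard even for single integrators. For additive offsets and a reference with a mode free in every output direction, we also give a lower bound for every prescribed graph set. It is exact for minimum-phase agents when all links can fail together and no undetectable mode affects the tracking error.

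**Keywords:** Heterogeneous linear systems; Coordinated output regulation; Switching communication topology; Index coding

## 1 Introduction

Coordination protocols draw on two kinds of network information. Relative outputs can be sensed, whereas controller variables have to be transmitted. It is therefore useful to know how much transmission a task requires.

For heterogeneous linear agents, internal models are synchronized through the network in [2], and a distributed observer of the reference is introduced in [3]. Output-based distributed observers for unstable leaders under jointly connected switching are studied in [4]. Agents without measurements of their own states are treated in [5], where each agent transmits an estimate of its output error. The authors of [6,7] remove this exchange for right-invertible minimum-phase agents that track a common trajectory, with [6] allowing switching among connected graphs.

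Meng, Yang, Dimarogonas and Johansson [1] add an individual exosystem to each agent, which generates its offset from the group reference. They solve the resulting problem under switching, with the exchange of [5]. The offsets change the role of that exchange. In [5] the transmitted signals vanish as the agents synchronize, while in [1] they converge to the offsets. The agents therefore never stop transmitting.

In this paper, we ask how many scalar channels must stay active, and we answer the question for linear time-invariant protocols in the architecture of [1]. On a fixed graph, an offset can sometimes be filtered out by its frequency. Switching weights spread it over other frequencies, so that it must be either cancelled through a channel or ignored together with its output direction. The contributions are as follows.

- Theorem 1 gives the exact number of persistent channels on graph sets that contain the star and in which all links vary independently. The lower bound holds for protocols of any order and for arbitrarily slow switching. The matching design needs a large enough ratio of connected to disconnected time, and it uses no further channel for minimum-phase agents.
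- For additive offsets, Corollary 1 evaluates this number when the offsets are locally detectable. Corollary 2 shows that otherwise it can be the real minrank of any graph.
- Theorem 2 treats a prescribed graph set, with additive offsets and a reference that is free in all directions. Theorem 3 shows that, for constant references and neutrally stable offsets, too few channels leave an error that no tuning removes.

We know of no earlier lower bound on the communication caused by offsets. Several tools are borrowed. Common invariant subspaces are standard in the regulation of switched systems [8]. The design builds on [1,5,6,7], and its generic compression is the multicast argument of network coding [9]. The dimension count in Theorem 2 is of internal-model type [10]. The link between minrank and index coding is due to [11].

Sections 2 and 3 describe the network and the problem. Section 4 proves the general result, and Section 5 studies three cases. Examples are worked out in Section 6, and Section 7 concludes.

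## 2 Network Model

The network has a leader $0$ and agents $1,\dots,n$. A weight $a_{ij}>0$ means that agent $i$ receives from node $j$. The grounded Laplacian $L=[l_{ij}]\in\mathbb R^{n\times n}$ has $l_{ii}=\sum_{j=0}^n a_{ij}$ and $l_{ij}=-a_{ij}$ for $j\ne i$.

A graph is *connected* if every agent can be reached from the leader. The matrix $e^{-Lt}$, $t\geq0$, is always substochastic, and $-L$ is Hurwitz for a connected graph [12, Lemma 1.6].

A *graph set* is a finite family of graphs with Laplacians $L_k=[l^k_{ij}]$, whose first member is connected. We write $N_i$ for the set of agents from which $i$ receives in at least one of the graphs.

A graph set is *rich* if $L_1=I$ (the star) and the matrices $L_k-I$ span $\mathbb R^{n\times n}$. The set of all unweighted graphs is rich. So is the set of $n^2+1$ connected graphs consisting of the star and the graphs obtained from it by raising a single weight $a_{ij}$ by one.

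The closed right half-plane is denoted by $\overline{\mathbb C}{}^+$. Real subspaces are complexified when needed.

## 3 Problem Formulation

### 3.1 Agent Dynamics

As in [1], the agents, the individual exosystems and the group exosystem are
$$\dot x_i=A_ix_i+B_iu_i,\qquad \dot\omega_i=S_i\omega_i,\qquad \dot x_0=A_0x_0 .$$
The local measurement, the output relative to the leader, and the tracking error are
$$y_{si}=C_{si}x_i+C_{wi}\omega_i,\qquad e_{di}=C_{di}x_i-C_0x_0\in\mathbb R^p,\qquad e_i=D_{si}x_i+D_{wi}\omega_i+D_0x_0 .$$
We put $\xi_i=(x_i,\omega_i,x_0)$ and write $\dot\xi_i=\mathbf A_i\xi_i+\mathbf B_iu_i$. Let $\mathcal X_i$ be the subspace $\{\omega_i=0,\ x_0=0\}$.

**Assumption 1.** The eigenvalues of $S_i$ and $A_0$ lie in $\overline{\mathbb C}{}^+$. The pair $(A_i,B_i)$ is stabilizable, and $\big(A_i,\left[\begin{smallmatrix}C_{si}\\ D_{si}\end{smallmatrix}\right]\big)$ is detectable.

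When $D_{si}=C_{di}$, the last condition follows from Assumption 3 of [1]. We call agent $i$ *minimum phase* if
$$\begin{bmatrix}A_i-sI&B_i\\ C_{di}&0\end{bmatrix}\tag{1}$$
has full row rank for all $s\in\overline{\mathbb C}{}^+$. This includes right-invertibility, and it is assumed only where stated.

### 3.2 Control Architecture

Each agent transmits a signal $\hat y_i\in\mathbb R^m$, whose entries we call *channels*. The leader transmits nothing. With $\eta_j=(e_{dj},\hat y_j)$, agent $i$ receives
$$v_i=(\zeta_i,\hat\zeta_i)=\sum_{j=1}^n l_{ij}(t)\,\eta_j .$$
This is the information pattern of [1], where $m=p$.

A *protocol* assigns to each agent a finite-dimensional linear time-invariant system with state $z_i$, inputs $(y_{si},v_i)$ and outputs $(u_i,\hat y_i)$. As in [1], there is no direct feedthrough from $v_i$ to $\hat y_i$. The matrices may depend on the agent, on all the models and on the graph set.

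### 3.3 Switching Topologies

Fix $\tau_d>0$ and $\kappa>0$. Let $T^c(s,t)$ and $T^d(s,t)$ be the times spent in connected and disconnected graphs during $[s,t]$. A switching signal $\sigma$ is *admissible* if it has dwell time $\tau_d$ and there is a $\bar t$ with
$$T^c(\bar t,t)\ge\kappa\,T^d(\bar t,t)\qquad\text{for all } t\ge\bar t .$$
These are Assumptions 1 and 2 of [1].

### 3.4 Control Objective

A protocol *solves the problem* if two properties hold for every admissible signal and all initial states:

1. $e_i(t)\to0$ for all $i$;
2. all $x_i(t)$ and $z_i(t)$ tend to zero when the exosystems are at rest.

Consider the vectors $c\in\mathbb R^m$ such that $c^{T}\hat y_j(t)\to0$ for all $j$, all admissible signals and all initial states. Let $\mathcal Y$ be their orthogonal complement. The number of *persistent channels* is
$$m_\infty=\dim\mathcal Y\le m .$$
After a change of basis, the other $m-m_\infty$ channels fall silent. Our objective is to minimize $m_\infty$ and, for minimum-phase agents, $m$.

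## 4 Coordinated Output Regulation with Minimal Communication

### 4.1 Redundant Directions

Let $\mathcal D\subset\mathbb R^p$ be a subspace of output directions that the agents will ignore. Define $\mathcal N_i(\mathcal D)$ as the largest $\mathbf A_i$-invariant subspace on which $y_{si}=0$, $e_{di}\in\mathcal D$, and the spectrum of $\mathbf A_i$ lies in $\overline{\mathbb C}{}^+$. It consists of the motions that are undetectable once $\mathcal D$ is ignored. We write $\mathcal N_i=\mathcal N_i(\mathbb R^p)$.

**Definition 1.** Agent $i$ *admits* a pair $(\mathcal D,\mathcal W)$ of subspaces of $\mathbb R^p$ if there is a feedback $u_i=F_i\xi_i$ such that

- $F_i$ vanishes on $\mathcal N_i(\mathcal D)$;
- $\mathbf A_i+\mathbf B_iF_i$ is Hurwitz on $\mathcal X_i$;
- $e_i\to0$ and $\operatorname{dist}(e_{di},\mathcal W)\to0$ from every initial state.

Thus $\mathcal W$ contains the steady-state offsets. The part of $\mathcal W$ that is not ignored will have to be cancelled. Accordingly, set
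$$\mu=\min\big\{\dim(\mathcal W+\mathcal D)-\dim\mathcal D:\ \text{all agents admit }(\mathcal D,\mathcal W)\big\},\tag{2}$$
with $\mu=\infty$ if no such pair exists. This number depends only on the models.

### 4.2 Persistent Signals

Fix a protocol and let $X_i=(\xi_i,z_i)$. Then
$$\dot X_i=\mathcal A_iX_i+\mathcal B_iv_i,\qquad \eta_i=\mathcal C_iX_i .$$
The network state $X$ collects the $X_i$, with a single copy of $x_0$. With the obvious embeddings, its matrix on a graph with Laplacian $L$ is
$$\mathcal A(L)=\mathcal A(0)+\sum_{i,j}l_{ij}\,\mathcal B_i\mathcal C_j .$$

Let $\mathcal I$ and $\mathcal I_i$ be the subspaces of states $X$ and $X_i$ whose exosystem components are zero. If the protocol solves the problem, then $\mathcal A(L_1)$ is Hurwitz on $\mathcal I$. Its spectral subspace $\mathcal S$ for $\overline{\mathbb C}{}^+$ is then a complement of $\mathcal I$. Let $\mathcal R$ be the smallest subspace that contains $\mathcal S$ and is invariant under every $\mathcal A(L_k)$.

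**Lemma 1.** *If the protocol solves the problem, then $e_j=0$ and $\hat y_j\in\mathcal Y$ on $\mathcal R$, for all $j$.*

*Proof.* Let $HX$ be any linear output that tends to zero along all admissible trajectories. Suppose that $H\Phi X^0\neq0$ for some $X^0\in\mathcal S$ and some finite product $\Phi$ of factors $e^{\mathcal A(L_k)t'}$ with $t'\ge\tau_d$.

The function $H\Phi e^{\mathcal A(L_1)t}X^0$ is a nonzero exponential polynomial with exponents in $\overline{\mathbb C}{}^+$. Its norm therefore exceeds some $2\epsilon>0$ at arbitrarily large times.

Start the network at $X^0$. Switching does not affect the exosystems, so $X(t)-e^{\mathcal A(L_1)t}X^0$ always lies in $\mathcal I$. This difference decays while the first graph is held. Hold that graph until a time $t$ with $|H\Phi X(t)|>\epsilon$, run the switching sequence of $\Phi$, and repeat. The holding times can be taken long enough to make the signal admissible. Then $|HX|>\epsilon$ at arbitrarily large times, which is a contradiction.

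Hence $H\Phi\mathcal S=0$ for all such products. By analyticity this holds for all real durations $t'$. The subspaces $\Phi\mathcal S$ then span $\mathcal R$, so $H\mathcal R=0$. Apply this to $e_j$ and to $c^T\hat y_j$ with $c\perp\mathcal Y$. ∎

**Lemma 2.** *Let Assumption 1 hold. If a protocol solves the problem on a rich graph set, then $m_\infty\ge\mu$.*

*Proof.* By richness, $\mathcal R$ is invariant under $\mathcal A(0)$ and under each $\mathcal B_i\mathcal C_j$. Put
$$\mathcal E=\sum_j\mathcal C_j\mathcal R\subset\mathbb R^p\times\mathcal Y .$$
Let $\mathcal W$ be the projection of $\mathcal E$ on $\mathbb R^p$, and let $\mathcal D=\{w:(w,0)\in\mathcal E\}\subset\mathcal W$. Then
$$\dim\mathcal W\le\dim\mathcal E\le\dim\mathcal D+m_\infty .$$
It remains to show that each agent $i$ admits $(\mathcal D,\mathcal W)$.

Let $\mathcal R_i$ be the image of $\mathcal R$ under $X\mapsto X_i$. We have
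$$\mathcal A_i\mathcal R_i\subset\mathcal R_i,\qquad \mathcal B_i\mathcal E\subset\mathcal R_i,\qquad \mathcal C_i\mathcal R_i\subset\mathcal E .$$
On the star, agent $i$ evolves by $\mathcal A_i^*=\mathcal A_i+\mathcal B_i\mathcal C_i$. This matrix leaves $\mathcal R_i$ invariant and is Hurwitz on $\mathcal I_i$. Since $\mathcal R_i+\mathcal I_i$ is the whole space, $\mathcal A_i^*$ induces a Hurwitz map on the quotient by $\mathcal R_i$.

For $\xi\in\mathcal N_i(\mathcal D)$ we have $y_{si}=0$, and so $\mathcal C_i(\xi,0)\in\mathcal D\times\{0\}\subset\mathcal E$. Therefore
$$\mathcal A_i^*(\xi,0)\equiv(\mathbf A_i\xi,0)\pmod{\mathcal R_i}.$$
The image of $\mathcal N_i(\mathcal D)\times\{0\}$ in the quotient is thus invariant, with spectrum in $\overline{\mathbb C}{}^+$. It must be zero.

Let $\mathcal V$ be the image of $\mathcal R_i$ under $X_i\mapsto\xi_i$. We have shown that $\mathcal N_i(\mathcal D)\subset\mathcal V$. Moreover:

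- $\mathbf A_i\mathcal V\subset\mathcal V+\operatorname{im}\mathbf B_i$;
- $\mathcal V+\mathcal X_i$ is the whole space;
- $e_i=0$ and $e_{di}\in\mathcal W$ on $\mathcal V$.

Both $y_{si}$ and $e_i$ vanish on $\mathcal N_i(\mathcal D)$, so detectability gives $\mathcal N_i(\mathcal D)\cap\mathcal X_i=0$.

The subspace $\mathcal V_0=\mathcal V\cap\mathcal X_i$ is the image of $\mathcal R_i\cap\mathcal I_i$. Hence each of its points starts a trajectory of $(A_i,B_i)$ that stays in $\mathcal V_0$ and decays exponentially. For such a subspace, there is a feedback that makes it invariant with Hurwitz restriction [13, Ch. 4]. Add a feedback that vanishes on $\mathcal V_0$ and stabilizes $\mathcal X_i/\mathcal V_0$. This defines $F_i$ on $\mathcal X_i$.

Now write $\mathcal V=\mathcal V_0\oplus\mathcal N_i(\mathcal D)\oplus\mathcal V_1$. Set $F_i=0$ on $\mathcal N_i(\mathcal D)$, and choose $F_i$ on $\mathcal V_1$ so that $(\mathbf A_i+\mathbf B_iF_i)\mathcal V_1\subset\mathcal V$. Then $\mathcal V$ is invariant, and the quotient by $\mathcal V$ is isomorphic to $\mathcal X_i/\mathcal V_0$, on which the closed loop is Hurwitz. Thus $\operatorname{dist}(\xi_i,\mathcal V)\to0$, as required. ∎

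### 4.3 Observer Design

We first analyze one scalar layer of the observer. For $\alpha>0$ and $0<\beta\le\frac12$, define
$$\varpi(t)=e^{\alpha T^d(0,t)-\beta T^c(0,t)},\qquad \|f\|_t=\sup_{0\le s\le t}\frac{|f(s)|_\infty}{\varpi(s)} .$$
Call $f$ *$\varpi$-bounded* if $\sup_t\|f\|_t<\infty$.

We have $\varpi(s)/\varpi(t)\le e^{\beta(t-s)}$ for $s\le t$. A time-invariant system with spectrum in $\operatorname{Re}s<-\beta$ therefore has $\varpi$-bounded free responses. It also has a finite gain in $\|\cdot\|_t$, with a bound independent of $\alpha$, $\sigma$ and $t$.

**Lemma 3.** *Let $J\subset\{1,\dots,n\}$ and $N\ge1$. For $j\in J$, let $(A_j^\circ,b_j,c_j)$ be a minimal realization of order $\ell_j$ whose transfer function is $(s+1)^{\ell_j-1}/\det(sI-A_j^\circ)$. Consider*
$$\dot\chi_j=A_j^\circ\chi_j-g\,b_j\nu_j+\psi_j,\qquad \Big(1+\tau\frac d{dt}\Big)^N\nu_j=\sum_{h\in J}l_{jh}(t)\,c_h\chi_h+\psi_j' .\tag{3}$$
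*There is an $\alpha_0$, depending only on these realizations, with the following property. Given $\alpha\ge\alpha_0$, a graph set and $\tau_d$, take $g$ large enough and then $\tau>0$ small enough. For every signal with dwell time $\tau_d$, if $\psi$ and $\psi'$ are $\varpi$-bounded, then so are all states of (3).*

*Proof.* Let $L^J$ denote the principal submatrix of $L$ on $J$. It is the grounded Laplacian obtained by merging the other agents with the leader.

Let $\Psi(t,s)$ be the transition matrix of $-gL^J_\sigma$. Then $\|\Psi\|_\infty\le1$. There are $C\geq1$ and $\delta>0$ with $\|e^{-L^Jt}\|_\infty\le Ce^{-2\delta t}$ for all connected graphs of the set. If $C\le e^{\delta g\tau_d}$, each complete connected interval of length $\ell$ contributes a factor at most $e^{-\delta g\ell}$. At most two intervals are incomplete. For large $g$ we obtain
$$\|\Psi(t,s)\|_\infty\le\min\{1,\,C^2e^{-\delta gT^c(s,t)}\}\le 2e^{-(\alpha+\beta)T^c(s,t)} .$$
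The last step uses $\min\{1,y\}\le y^\epsilon$ with $\epsilon=(\alpha+\beta)/(\delta g)$. Consequently
$$\|\Psi(t,s)\|_\infty\,\varpi(s)/\varpi(t)\le2e^{-\alpha(t-s)} .\tag{4}$$

Consider first (3) with $\tau=0$ and $\psi'=0$. In normal-form coordinates, with $y_j=c_j\chi_j$, it reads
$$\dot y=-gL^J_\sigma y+E_1y+E_2\varrho+\psi^y,\qquad \dot\varrho=E_3\varrho+E_4y+\psi^\varrho .$$
The $E$'s are block diagonal and independent of $g$, and all eigenvalues of $E_3$ equal $-1$. By (4) and the observation before the lemma, there are $k_1,k_2$, depending only on the realizations, such that
$$\|\varrho\|_t\le k_1\big(\|y\|_t+|\varrho(0)|_\infty+\|\psi\|_t\big),$$
$$\|y\|_t\le2|y(0)|_\infty+\frac{2k_2}{\alpha}\big(\|y\|_t+\|\varrho\|_t+\|\psi\|_t\big).$$
For $\alpha\ge\alpha_0:=4k_2(1+k_1)$, these give
$$\|\chi\|_t\le k_3\big(|\chi(0)|_\infty+\|\psi\|_t\big),\tag{5}$$
uniformly in $\sigma$ and $t$.

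Now let $0<\tau\le1$. Stack the agents, with block-diagonal $A^\circ,b,c$. Realize the filter as $\tau\dot f_h=f_{h-1}-f_h$ for $h=1,\dots,N$, where $f_0=L^J_\sigma c\chi+\psi'$ and $\nu=f_N$. Each stage has gain at most $1/(1-\beta\tau)\le2$. Hence $f=(f_1,\dots,f_N)$ satisfies
$$\|f\|_t\le k_4\|\chi\|_t+\text{const}.$$
The variable $\chi'=\chi-\tau gb\sum_{h\ge1}f_h$ solves the unfiltered system with the input
$$\psi-gb\psi'+\tau g\,(A^\circ-gbL^J_\sigma c)\,b\sum_{h\ge1}f_h .$$
By (5), $\|\chi\|_t\le k_5\tau\|f\|_t+\text{const}$. The constants $k_4,k_5$ do not depend on $\tau$, $\sigma$, $t$, the inputs or the initial state. Any $\tau<1/(k_4k_5)$ gives the claim. ∎

**Lemma 4.** *Suppose that each agent $j$ admits $(\mathcal D,\mathcal W_j)$. There is a $\kappa_0$, depending only on the models and these subspaces, with the following property. Take any graph set, any $\tau_d>0$ and any $\kappa\ge\kappa_0$, and put*
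$$\bar m=\max_i\Big[\dim\Big(\mathcal D+\sum_{j\in N_i\cup\{i\}}\mathcal W_j\Big)-\dim\mathcal D\Big].$$
*Then some protocol solves the problem with $m_\infty\le\bar m$ and $m\le\bar m+p$. If all agents are minimum phase, one can take $m=\bar m$.*

*Proof.* **Step I: reduction.** Let $\Lambda:\mathbb R^p\to\mathbb R^r$ be onto, with kernel $\mathcal D$. Let $F_i$ be as in Definition 1. Motions in $\mathcal N_i(\mathcal D)$ are closed-loop motions without decaying modes. Hence $e_i$ vanishes on $\mathcal N_i(\mathcal D)$, and $\mathcal N_i(\mathcal D)\cap\mathcal X_i=0$.

Let $\bar x_i$ be the class of $\xi_i$ modulo $\mathcal N_i(\mathcal D)$. Then $y_{si}$, $e_i$, $\Lambda e_{di}$ and $F_i\xi_i$ are functions of $\bar x_i$. Write
$$\dot{\bar x}_i=\bar A_i\bar x_i+\bar B_iu_i,\qquad y_{si}=\bar C_{si}\bar x_i,\qquad \Lambda e_{di}=\bar C_i\bar x_i,\qquad F_i\xi_i=\bar F_i\bar x_i .$$
The stable subspace of $\bar A_i+\bar B_i\bar F_i$ is $\mathcal X_i$. Denote the restriction to it by $A_{Fi}$ and the spectral projection on it by $P_i$. Let $\Pi_i$ be the orthogonal projector on $\Lambda\mathcal W_i$. By Definition 1,
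$$e_i=D_{si}P_i\bar x_i,\qquad (I-\Pi_i)\bar C_i=(I-\Pi_i)\Lambda C_{di}P_i .\tag{6}$$

**Step II: triangular observer.** Put $\mathcal O_i^0=\mathcal N_i/\mathcal N_i(\mathcal D)$. Let $\mathcal O_i^k$ be the largest invariant subspace of $\mathcal O_i^0$ on which the first $k$ rows of $\bar C_i$ vanish. Then $\mathcal O_i^r=0$. Choose $K_{si}$ so that $\bar A_i-K_{si}\bar C_{si}$ induces a Hurwitz map on the quotient by $\mathcal O_i^0$. This is possible because $\mathcal O_i^0$ is the subspace undetectable from $y_{si}$.

Use coordinates in which block $0$ represents that quotient and block $k$ represents $\mathcal O_i^{k-1}/\mathcal O_i^k$. Some blocks may be empty. In these coordinates:

- $\bar A_i-K_{si}\bar C_{si}$ is block lower triangular, with diagonal blocks $A_i^k$;
- $\bar C_{si}$ involves only block $0$;
- row $k$ of $\bar C_i$ involves only blocks $0,\dots,k$, and its part $c_i^k$ in block $k$ makes $(A_i^k,c_i^k)$ observable.

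For each nonempty block $k\ge1$, use the observer canonical form to choose $b_i^k$ so that $(A_i^k,b_i^k,c_i^k)$ is as in Lemma 3. There is no cancellation, since the spectrum of $A_i^k$ lies in $\overline{\mathbb C}{}^+$. Let the $k$th column of $K_i$ be $b_i^k$ in block $k$ and zero elsewhere. The protocol is
$$\begin{aligned}
\dot{\hat x}_i&=\bar A_i\hat x_i+\bar B_iu_i+K_{si}(y_{si}-\bar C_{si}\hat x_i)+gK_i\nu_i,\\
\Big(1+\tau\frac d{dt}\Big)^N\nu_i&=\Lambda\zeta_i-\sum_jl_{ij}(t)\,w_j,\\
u_i&=\bar F_i\hat x_i+u_i' ,
\end{aligned}\tag{7}$$
where $w_j$ and $u_i'$ are specified next. With $\tilde x_i=\bar x_i-\hat x_i$ and $q_i=P_i\hat x_i$, we have
$$\dot{\tilde x}_i=(\bar A_i-K_{si}\bar C_{si})\tilde x_i-gK_i\nu_i,\tag{8}$$
$$\dot q_i=A_{Fi}q_i+B_iu_i'+P_iK_{si}\bar C_{si}\tilde x_i+gP_iK_i\nu_i .\tag{9}$$

**Step III: transmitted signals.** A generic $M\in\mathbb R^{\bar m\times r}$ is injective on each of the $n$ subspaces $\sum_{j\in N_i\cup\{i\}}\Lambda\mathcal W_j$. Let $R_i$ be a left inverse of $M$ on the $i$th of them.

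For general agents, take $N=1$, $u_i'=0$ and
$$w_j=\bar C_j\hat x_j,\qquad \hat y_j=\big(M\Pi_jw_j,\ (I-\Pi_j)w_j\big).$$
Then $\sum_jl_{ij}w_j=[R_i\ \ I]\hat\zeta_i$, so (7) can be implemented.

For minimum-phase agents, take
$$w_j=\Pi_j\bar C_j\hat x_j,\qquad \hat y_j=Mw_j ,$$
so that $\sum_jl_{ij}w_j=R_i\hat\zeta_i$. The matrix $G_i(s)=C_{di}(sI-A_{Fi})^{-1}B_i$ has full row rank on $\overline{\mathbb C}{}^+$. By the Smith–McMillan form, it has a real rational right inverse $G_i^+$ without poles there. Set
$$u_i'=-g\,G_i^+(s)\,C_{di}(sI-A_{Fi})^{-1}P_iK_i\,\nu_i .\tag{10}$$
Take $N\geq1$ larger than the degrees of the polynomial parts in (10). The required derivatives of $\nu_i$ are then linear functions of the filter state. By (9), the transfer function from the filter input to $C_{di}q_i$ is zero.

**Step IV: convergence.** Choose $\beta\le\frac12$ so that the eigenvalues of $A_i^0$ and $A_{Fi}$, and the poles in (10), lie in $\operatorname{Re}s<-\beta$. Let $\alpha$ be at least the value $\alpha_0$ of every layer $k=1,\dots,r$. Choose $g$ and $\tau\le1$ by Lemma 3, for all layers at once.

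The filter input in (7) equals
$$\sum_jl_{ij}(t)\,(\bar C_j\tilde x_j+\delta_j),\qquad \delta_j=\bar C_j\hat x_j-w_j .$$
In the first design, $\delta_j=0$. In the second, $\delta_j=(I-\Pi_j)\Lambda C_{dj}q_j$ by (6). By Step III, this is a free response of the system formed by the filter, (9), (10) and block $0$ of (8). In both cases $\delta_j$ is $\varpi$-bounded, and so is block $0$ of $\tilde x_j$.

Suppose that blocks $0,\dots,k-1$ of all $\tilde x_j$ are $\varpi$-bounded. Let $J$ be the set of agents whose block $k$ is nonempty. Block $k$ of (8) and row $k$ of the filters form a system (3) with $\varpi$-bounded inputs. By Lemma 3 and induction, every $\tilde x_i$ is $\varpi$-bounded. So are all filter states, and then $u_i'$ and $q_i$.

For $\kappa\ge\kappa_0:=1+2\alpha/\beta$, admissibility gives $\varpi(t)=O(e^{-\beta t/2})$. By (6),
$$e_i=D_{si}(q_i+P_i\tilde x_i)\to0 .$$
If the exosystems are at rest, then $\bar x_i=x_i=q_i+P_i\tilde x_i$, so all states tend to zero. Finally, in the first design $(I-\Pi_j)w_j=(I-\Pi_j)\Lambda C_{dj}q_j\to0$, which gives $m_\infty\le\bar m$. ∎

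### 4.4 Main Results

**Theorem 1.** *Let Assumption 1 hold, and let $\mu$ be given by (2).*

*(a) On a rich graph set, for any $\tau_d>0$ and $\kappa>0$, every protocol that solves the problem has $m\ge m_\infty\ge\mu$.*

*(b) If $\mu<\infty$, there is a $\kappa_0$, depending only on the models, with the following property. For every graph set, every $\tau_d>0$ and every $\kappa\ge\kappa_0$, some protocol solves the problem with $m_\infty\le\mu$ and $m\le\mu+p$. If all agents are minimum phase, one can take $m=\mu$.*

*Proof.* Part (a) is Lemma 2. For (b), apply Lemma 4 to a minimizer $(\mathcal D,\mathcal W)$ of (2), with $\mathcal W_j=\mathcal W$ for all $j$. ∎

**Remark 1.** The design of [1] corresponds to the pair $(0,\mathbb R^p)$. For ordinary synchronization, where $e_i=e_{di}$, one can take $\mathcal D=\mathcal W=0$, which gives the communication-free situation of [6,7]. The lower bound does not rely on disconnection, since a rich set may consist of connected graphs only.

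## 5 Case Studies

We now specialize to additive offsets.

**Assumption 2.** The tracking error is $e_i=e_{di}-Q_i\omega_i$. The matrix (1) has full row rank at the eigenvalues of $S_i$ and $A_0$.

The rank condition is the one imposed in Assumption 4 of [1]. Let $\mathcal W_0=\sum_j\operatorname{im}Q_j$ be the span of the offsets.

**Lemma 5.** *Under Assumptions 1 and 2, agent $i$ admits $(\mathcal D,\mathcal W)$ if and only if $\operatorname{im}Q_i\subset\mathcal W$ and $e_i$ vanishes on $\mathcal N_i(\mathcal D)$. Consequently*
$$\mu=\min\big\{\dim(\mathcal W_0+\mathcal D)-\dim\mathcal D:\ e_i=0\text{ on }\mathcal N_i(\mathcal D)\text{ for all }i\big\}.\tag{11}$$

*Proof.* If the pair is admitted, then $e_i$ vanishes on $\mathcal N_i(\mathcal D)$, as in Step I above. Also $\operatorname{dist}(Q_i\omega_i(t),\mathcal W)\to0$ for every $\omega_i(0)$. Since $S_i$ has no decaying modes, $\operatorname{im}Q_i\subset\mathcal W$.

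Conversely, detectability gives $\mathcal N_i(\mathcal D)\cap\mathcal X_i=0$. The quotient by $\mathcal N_i(\mathcal D)$ is the plant $(A_i,B_i)$, driven by an exosystem whose eigenvalues are among those of $S_i$ and $A_0$. The error $e_i$ is defined on this quotient. The rank condition makes its regulator equations solvable [13, Ch. 9]. The resulting stabilizing feedback gives $e_{di}-Q_i\omega_i\to0$. ∎

### 5.1 Case I: the offsets are locally detectable

Suppose that $Q_i\omega_i=0$ on $\mathcal N_i$. This holds, for example, if $(S_i,C_{wi})$ is observable and $S_i$ shares no eigenvalue with $A_i$. Let $\mathcal U_i(\lambda)$ be the space of $w\in\mathbb C^p$ such that $e_{di}(t)=we^{\lambda t}$ along some free motion in $\mathcal N_i$.

**Corollary 1.** *Under Assumptions 1 and 2, with locally detectable offsets,*
$$\mu=\max_{i,\lambda}\ \dim\big(\mathcal U_i(\lambda)\cap\mathcal W_0\big).$$

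*Proof.* On $\mathcal N_i$ we have $e_i=e_{di}$. The constraint in (11) therefore says that $\mathcal N_i(\mathcal D)/\mathcal N_i(0)$ is zero, that is, contains no eigenvector. Equivalently, $\mathcal D\cap\mathcal U_i(\lambda)=0$ for all $\lambda$. Each $\mathcal U_i(\lambda)\cap\mathcal W_0$ then embeds in $(\mathcal W_0+\mathcal D)/\mathcal D$, which gives the lower bound.

Let $k$ be the stated maximum. Only finitely many $\mathcal U_i(\lambda)$ are nonzero. A generic real map $\mathcal W_0\to\mathbb R^k$ is injective on all the spaces $\mathcal U_i(\lambda)\cap\mathcal W_0$, since each failure lies in the zero set of a nonzero polynomial. Take $\mathcal D$ to be its kernel. ∎

If the agents can also detect their own states locally, then $\mathcal U_i(\lambda)=C_0\ker(\lambda I-A_0)$. A reference with cyclic $A_0$ then requires at most one persistent channel, however large $p$ is.

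### 5.2 Case II: the offsets are not locally detectable

Let $\mathsf H$ be an undirected graph on $\{1,\dots,p\}$. Its *minrank* is the least rank of a real matrix with nonzero diagonal whose $(i,k)$ entry is zero whenever $i\ne k$ are not adjacent. It is the optimal length of a linear index code with side-information graph $\mathsf H$ [11]. Peeters [14] proved that, over every field, deciding whether the minrank is at most three is NP-hard; see also the account in [15].

Take $n=p$ single integrators $\dot x_i=u_i\in\mathbb R^p$, with $C_{di}=Q_i=I$ and constant offsets $\omega_i\in\mathbb R^p$. Let the reference be a sinusoid along the first coordinate axis. With superscripts denoting coordinates, agent $i$ measures locally

- both $x_i^k$ and $\omega_i^k$, for $k$ adjacent to $i$ in $\mathsf H$;
- the difference $x_i^k-\omega_i^k$, for the other $k\neq i$;
- the offset $\omega_i^i$.

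These agents are minimum phase and satisfy Assumptions 1 and 2, as well as the structural assumptions of [1].

**Corollary 2.** *For these agents, $\mu$ is the minrank of $\mathsf H$. It is therefore NP-hard to decide, from the models, whether three channels suffice on a rich set of connected graphs.*

*Proof.* On the constant part of $\mathcal N_i$, the output $e_{di}$ ranges over all $w\in\mathbb R^p$ that vanish at the neighbors of $i$. The only possibly nonzero entry of $e_i$ there is $w^i$. The constraint in (11) thus requires that every $w\in\mathcal D$ vanishing at the neighbors of $i$ has $w^i=0$. The sinusoidal part requires that $\mathcal D$ does not contain the first coordinate vector, which already follows from the case $i=1$.

By duality, the constraint holds exactly when, for each $i$, the space $\mathcal D^\perp$ contains a vector with $i$th entry $1$ that is supported on $i$ and its neighbors. Since $\mathcal W_0=\mathbb R^p$, formula (11) minimizes $\dim\mathcal D^\perp$. The minimum is the minrank. Theorem 1 and [14] give the last claim. ∎

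### 5.3 Case III: a prescribed graph set

We now drop richness. Call the reference *free at $\lambda$* if $C_0\ker(\lambda I-A_0)=\mathbb C^p$. This holds at $\lambda=0$ if the reference can be any constant. It holds at some $\lambda$ whenever $p=1$ and $(A_0,C_0)$ is observable and nontrivial.

Let $J_i$ be the set of $j\in\{1,\dots,n\}$ for which $l_{ij}^k$ is not the same in all graphs. Put
$$\mathcal W_i^{\rm sw}=\sum_{j\in J_i}\operatorname{im}Q_j,\qquad \mu_G=\max_i\dim\mathcal W_i^{\rm sw}.$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let the reference be free at some $\lambda$.*

*(a) For every graph set and all $\tau_d,\kappa>0$, every protocol that solves the problem has $m\ge\mu_G$.*

*(b) Suppose also that the agents are minimum phase and that $e_i$ vanishes on $\mathcal N_i(0)$ for all $i$. Suppose that no nonzero Laplacian entry is the same in all graphs, as is the case when the set contains the empty graph. Then $m=\mu_G$ is attained for every $\tau_d>0$ and every $\kappa\geq\kappa_0$, where $\kappa_0$ depends only on the models.*

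*Proof.* In (b), $J_i=N_i\cup\{i\}$. The claim follows from Lemmas 4 and 5 with $\mathcal D=0$ and $\mathcal W_j=\operatorname{im}Q_j$.

For (a), fix $i$ and consider the complex space
$$\mathcal T_i=\{(X_i,v):\ X_i\in\mathcal I_i,\ \ \lambda X_i=\mathcal A_iX_i+\mathcal B_iv\}.$$
The map $[\lambda I-\mathcal A_i,\ \mathcal B_i]$ is onto $\mathcal I_i$. Otherwise a left null vector, extended by zero, would be a left eigenvector of $\mathcal A(L_1)|_{\mathcal I}$ for $\lambda$. Hence $\dim\mathcal T_i=p+m$. Let $\mathcal Z_i\subset\mathbb C^p$ be the image of $\mathcal T_i$ under the map that returns the first $p$ entries of $v$.

Each $x_0\in\ker(\lambda I-A_0)$ extends to a $\lambda$-eigenvector of $\mathcal A(L_1)$ with zero offsets. On it, $e_{dj}=e_j=0$ for all $j$, so $\zeta_i=0$. The state $x_0$ affects $(x_i,z_i)$ only through $v_i$. We therefore obtain an element of $\mathcal T_i$ with $\zeta_i=0$ and $C_{di}x_i=C_0x_0$. Since the reference is free, these elements span at least $p$ dimensions. Thus
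$$\dim\mathcal Z_i\le m .\tag{12}$$

Now take $X^0\in\mathcal S$ with a prescribed $\omega_j$ and all other exosystem states zero. The vector $(\mathcal A(L_k)-\mathcal A(L_1))X^0$ lies in $\mathcal R\cap\mathcal I$, on which $\mathcal A(L_1)$ is Hurwitz. So there is an $X\in\mathcal R\cap\mathcal I$ with
$$\lambda X=\mathcal A(L_1)X+(\mathcal A(L_k)-\mathcal A(L_1))X^0 .$$
Its $i$th block says that $(X_i,v)\in\mathcal T_i$, where
$$v=\sum_hl^1_{ih}\,\eta_h(X)+\sum_h(l^k_{ih}-l^1_{ih})\,\eta_h(X^0).$$
By Lemma 1, $e_{dh}=Q_h\omega_h$ on $\mathcal R$. The first $p$ entries of $v$ are therefore $(l_{ij}^k-l_{ij}^1)Q_j\omega_j$. Hence $\mathcal W_i^{\rm sw}\subset\mathcal Z_i$, and (12) gives the bound. ∎

With too few channels, even approximate regulation fails.

**Theorem 3.** *Let Assumptions 1 and 2 hold, let the reference be free at $0$, and let every $S_j$ be neutrally stable. Fix a graph set, $\tau_d$ and $\kappa$. There is a $c>0$ with the following property.*

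*Take any protocol with $m<\mu_G$ that, on the first graph, is internally stable and tracks constant references exactly when the offsets are zero. Then there are an admissible signal and an initial state with $x_0=0$ and all $|\omega_j(0)|\le1$ for which either the state is unbounded or*
$$\limsup_{t\to\infty}\ \max_j|e_j(t)|\ge c .$$

*Proof.* Choose $i$ with $\dim\mathcal W_i^{\rm sw}=\mu_G$. The proof of (12) applies with $\lambda=0$, and the spaces can be taken real.

Let $\omega_j$ be a periodic or constant offset with $|\omega_j(0)|\le1$, and set the other exosystem states to zero. Let $\sigma$ have period $T$, and let it equal $k$ on $[t_1,t_2)$ and $1$ on the rest of the period. Here $t_1\ge\tau_d$ and $t_2\ge t_1+\tau_d$. Take $T$ to be a multiple of the period of $\omega_j$, large enough for $\sigma$ to be admissible. To this experiment associate the vector
$$b=\frac{l^k_{ij}-l^1_{ij}}{T}\int_{t_1}^{t_2}Q_j\omega_j(t)\,dt .$$

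These vectors span $\mathcal W_i^{\rm sw}$. To see this, differentiate the integral in $t_2$, and note that the periodic solutions span all solutions of a neutrally stable system. Fix $\mu_G$ experiments whose vectors form a basis. By compactness of the Grassmannian, there is a $c_0>0$ such that every subspace of dimension below $\mu_G$ is at distance at least $c_0$ from one of these vectors. Choose that experiment for $\mathcal Z_i$.

Run it once with $\sigma$ and once with the first graph held fixed. Suppose that both runs are bounded and have asymptotic errors at most $\epsilon$. Their difference lies in $\mathcal I_i$ for agent $i$ and satisfies $\dot X_i=\mathcal A_iX_i+\mathcal B_iv_i$. Every limit point of the time averages of this difference $(X_i,v_i)$ therefore belongs to $\mathcal T_i$.

Since $\zeta_i=\sum_hl_{ih}(t)(Q_h\omega_h+e_h)$, the $\zeta_i$-part of such a limit point is within $2\bar l\epsilon$ of $b$, where $\bar l=\max_k\sum_h|l^k_{ih}|$. Hence $\epsilon\ge c:=c_0/(2\bar l)$. This constant does not depend on the protocol. ∎

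## 6 Examples

The following values are computed exactly from the results above.

**Example 1.** Take one agent $\dot x=u$, a constant reference $x_0$, and the offset $w=\sin(t+\phi)$. The agent measures $w$ and $\dot w$, and it receives $\zeta=a(x-x_0)$. For every constant $a>0$, the law
$$u=\dot w-\frac{s^2+1}{(s+1)^2}\,\zeta$$
achieves regulation without a channel. Indeed, the filter blocks $w$, and the characteristic polynomial $s^3+(2+a)s^2+s+a$ is Hurwitz.

If $a$ switches between $1$ and $2$, however slowly, Theorem 2 shows that a channel is necessary. For $\tau_d\le\pi$, let $a=2$ exactly when $w>0$. For a protocol as in Theorem 3 with $m=0$, (12) forces $\zeta=a(w+e)$ to have mean zero along bounded solutions. The means of $aw$ and $a$ are $1/\pi$ and $3/2$. Hence $\limsup|e|\ge2/(3\pi)$.

**Example 2.** In Example 3 of [1], the output is scalar, the offsets are nonzero, and the graph set contains the empty graph. Thus $\mu_G=1$, and the single channel used there cannot be removed.

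**Example 3.** Consider planar single integrators that measure their own positions and offsets. Let the reference move on a circle about the origin, so that $\mathcal U_i(\pm\mathrm i)=\operatorname{span}(1,\pm\mathrm i)$. By Corollary 1, $\mu=1$ if the offsets span the plane, and $\mu=0$ if they all lie on one line through the origin. If the offsets span the plane and the center of the circle is also unknown, then $\mu=2$.

**Example 4.** Take $n=p\ge2$ single integrators in $\mathbb R^p$ and an arbitrary constant reference. Agent $i$ measures its own offset, which lies along the $i$th axis. A rich graph set requires $p$ channels. If the network switches only between a directed path and the empty graph, Theorem 2 shows that exactly two are needed, for $\kappa\geq\kappa_0$.

## 7 Conclusions

We determined the persistent communication that individual offsets impose on linear time-invariant protocols under switching. On rich graph sets, with enough connected time, it is the minimum (2), which is also the total number of channels for minimum-phase agents. For additive offsets, this minimum has a closed form when the offsets are locally detectable, and it contains the minrank problem otherwise. For prescribed graph sets and free references, we obtained a lower bound that is exact under the conditions of Theorem 2(b).

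Three questions are not settled here: the number of additional transient channels needed by non-minimum-phase agents, the exact count on arbitrary prescribed graph sets, and the savings available to time-varying or nonlinear protocols, to which our lower bounds do not apply.
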